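# Annealed PLUGIn: The cost of inverting generative models with general activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data is needed to efficiently recover the latent code of a generative network $\mathcal G$ with $d$ normalized layers, Gaussian weights and latent dimension $n_0$. The activation is a general piecewise smooth function and may be discontinuous. Let $\kappa_d$ be the correlation map of the network. For accuracy $\delta$ and noise level $\nu$, we show that the number of Gaussian measurements is governed by

$$n_0\max_{0\le q\le 1-\delta^2}\frac{1+\nu^2-\kappa_d(q)}{(1-q)\,\kappa_d'(q)}.$$

When the hidden layers are wide enough, a constant multiple of this number suffices for an annealed version of the PLUGIn algorithm. Every statistical query algorithm needs as many, up to the logarithm of its number of queries. For continuous activations and negligible noise, the number is of order $n_0$ in the ordered phase, $n_0d$ at the edge of chaos, and $n_0\gamma^{-d}$ in the chaotic phase, with an explicit $\gamma<1$. Chaotic generators therefore have a statistical-computational gap that is exponential in depth. We also treat sign networks, which have no usable gradient. At any fixed depth, with widths $n_i$, their minimax inversion error is of order $\max_i(n_0/n_i)^{2^{i-1}}$, and the same algorithm attains it.

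## 1 Introduction

We study the recovery of an unknown unit vector $x^*\in\mathbb R^{n_0}$ from

$$y=\mathcal G(x^*)+\epsilon. \tag{1}$$

Here $\epsilon$ is noise, and $\mathcal G=\mathcal G_d$ is a known network with layers

$$\mathcal G_0(x)=x,\qquad \mathcal G_i(x)=\mathsf N\big(\sigma(A_i\mathcal G_{i-1}(x)+b_i)\big),\tag{2}$$

where $A_i\in\mathbb R^{n_i\times n_{i-1}}$, $b_i\in\mathbb R^{n_i}$ and $\mathsf N(z)=z/\|z\|$. The activation $\sigma$ acts entrywise. It may be ReLU, tanh, GELU, the sign function or a quantizer. We also study compressive sensing, where only $m$ linear measurements of $\mathcal G(x^*)$ are observed.

These problems arise when a generative model is used as a signal prior. Bora et al. [3] showed that few measurements suffice if a non-convex least squares problem can be solved. Guarantees for efficient algorithms followed for random ReLU networks with expanding layers [4, 5, 6, 7]. Joshi, Li, Plan and Yılmaz [1, 2] allowed contractive layers. Their algorithm, PLUGIn, is the iteration

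$$x^{k+1}=x^k-\eta A_1^\intercal\cdots A_d^\intercal\big(\mathcal G(x^k)-y\big),$$

and it converges when $n_i\gtrsim 5^in_0$ up to logarithms. Cocola [8] then proved that a gradient method works for ReLU networks at widths polynomial in $d$. Recent information-theoretic results cover noise amplification by ReLU layers [9] and a sigmoid output layer [10].

Much less is known for other hidden activations. Message passing algorithms can be analyzed in a proportional limit at fixed depth [11, 12]. In that limit, Aubin et al. [13] found that the gap between optimal and efficient recovery shrinks with depth for the architectures they examined. This leaves a basic question open: *which deep generators can be inverted efficiently, and when is an exponential price for depth unavoidable?*

PLUGIn suggests an approach, because it never differentiates $\sigma$. Following [15], it keeps the linear part of each activation and treats the rest as noise. We repeat this linearization at every scale. Normalize $\sigma$ so that $\mathbb E\sigma(g+b)^2=1$, where $g$ is standard normal and $b$ is an independent bias. Define

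$$\kappa(q)=\mathbb E\,\sigma(g+b)\sigma(g'+b),\qquad \sigma_q(t)=\mathbb E\,\sigma(t+\sqrt{1-q}\,g),$$

where $g,g'$ are standard normal with correlation $q$. Let $\kappa_i$ be the $i$-fold iterate of $\kappa$. Given $\mu_0\in\mathbb R^{n_0}$ with $q=\|\mu_0\|^2<1$, put $q_i=\kappa_i(q)$ and

$$\mu_i=\sqrt{q_i}\,\mathsf N\big(\sigma_{q_{i-1}}(A_i\mu_{i-1}+b_i)\big),\qquad D_i=n_i^{-1/2}\operatorname{diag}\big(\sigma_{q_{i-1}}'(A_i\mu_{i-1}+b_i)\big).\tag{3}$$

Let $P_i$ be the orthogonal projection onto $\mu_i^\perp$, and set

$$B(\mu_0)=P_dD_dA_d\cdots P_1D_1A_1P_0 .$$

With $r_k=(2/3)^k$ and $x^0=0$, the algorithm is

$$\textbf{Annealed PLUGIn:}\qquad x^{k+1}=\mathsf R_{k+1}\Big(x^k+\frac{r_k}{2}\,\mathsf N\big(B(\sqrt{1-r_k^2}\,x^k)^\intercal y\big)\Big).\tag{4}$$

The map $\mathsf R_k$ normalizes a vector, rounds each coordinate to the nearest multiple of $r_k/(20\sqrt{n_0})$, and normalizes again. An iteration costs one forward and one backward pass, if we count evaluations of the scalar functions $\sigma_q,\sigma_q',\kappa$ as elementary operations. There is no step size to tune. If the biases vanish and $\mathbb E\sigma(g)=0$, then $B(0)^\intercal$ is a multiple of the PLUGIn matrix.

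Our contributions are as follows.

1. We prove that (4) converges geometrically for general activations, at a rate independent of depth, under an explicit width condition that allows contractive layers.
2. We match its measurement complexity with a statistical query lower bound, as a function of activation, depth, noise and accuracy. At negligible noise, the cost is exponential in depth exactly in the chaotic phase.
3. We determine the minimax error for inverting sign networks of any fixed depth, and show that (4) attains it.

Several ingredients come from elsewhere. Propagating means through smoothed activations is used in expectation backpropagation [16] and in message passing [11], and shrinking a smoothing scale is the idea of graduated optimization [17]. The correlation map and its phases are studied in [18, 19]. The ratio $\kappa_d'(q)/(1+\nu^2-\kappa_d(q))$ appears, for Gaussian random fields, in the replica calculations of [14]. What we add are rigorous upper and lower bounds at finite width that are uniform in depth.

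**Organization of the paper**: Section 2 contains the results, Section 3 explains the ideas behind them, and Section 4 discusses their scope. Full proofs are in the appendices.

### 1.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, set $\mathsf N(0)=0$, and assume $n_0\ge2$. Constants $c,C>0$ depend only on the activation and the bias variance, and their values can change between occurrences. The relation $a\asymp b$ means $cb\le a\le Cb$, and $O(\cdot)$ hides constants of the same kind.

## 2 Main Results

We make three assumptions.

**A1.** The function $\sigma$ is right-continuous. Outside a finite set it is twice continuously differentiable, with $\sigma'$ and $\sigma''$ bounded.

**A2.** The entries of the $A_i$ are $\mathcal N(0,1)$, those of the $b_i$ are $\mathcal N(0,\beta^2)$ with $\beta\ge0$, and all are independent. The vectors $x^*$ and $\epsilon$ are fixed in advance.

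**A3.** $\kappa'(0)>0$.

By Lemma 2 below, $\kappa'(0)=\mathbb E\sigma_0'(b)^2$. So A3 means $\mathbb E\,g\sigma(g)\ne0$ when $\beta=0$, and it holds for every non-constant $\sigma$ when $\beta>0$.

For $q\in[0,1)$ define

$$\lambda(q)=\frac{(1-q)\kappa'(q)}{1-\kappa(q)},\qquad \Lambda_i(q)=\frac{1-\kappa_i(q)}{(1-q)\kappa_i'(q)}=\prod_{j=0}^{i-1}\frac1{\lambda(\kappa_j(q))}.$$

Informally, $1/\Lambda_i(q)$ is the linear share of the variance of $\mathcal G_i$ at scale $\sqrt{1-q}$. Let $p(q)=1$ if $\sigma$ is continuous and $p(q)=\sqrt{1-q}$ otherwise. Put $p_i(q)=p(\kappa_{i-1}(q))$. This measures the fraction of neurons in layer $i$ that are informative at that scale.

**Theorem 1** (Recovery). *Assume A1–A3. There is a constant $c_0>0$ for which the following holds. Let $\delta\in(0,1)$, $\tau\ge n_0$ and $K=\lceil\log_{3/2}(1/\delta)\rceil$. Suppose that for all $q\in[0,1-\delta^2]$,*

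$$\sum_{i=1}^d\sqrt{\frac{\tau\,\Lambda_i(q)}{n_i\,p_i(q)}}+\sqrt{\frac{\tau}{n_d\,p_d(q)}}\;\frac{\|\epsilon\|}{\sqrt{(1-q)\kappa_d'(q)}}\le c_0.\tag{5}$$

*Then, with probability at least $1-Kde^{-\tau}$, the iterates (4) satisfy*

$$\|x^k-x^*\|\le\max\{(2/3)^k,\,3\delta\}\quad\text{for all }k\ge0.\tag{6}$$

*On the same event, (6) holds for every observation $y=\rho\,\mathcal G(x^*)+\epsilon$ with $\rho\ge1/2$.*

Let $\chi=\kappa'(1)$. This equals $\mathbb E\sigma'(g+b)^2$ if $\sigma$ is continuous, and $\infty$ otherwise. The network is called *ordered* if $\chi<1$, *at the edge of chaos* if $\chi=1$, and *chaotic* if $\chi>1$. In the chaotic case $\kappa$ has a unique fixed point $q_*\in[0,1)$, and we set $\gamma=\kappa'(q_*)\in(0,1)$.

**Theorem 2** (Three phases). *Assume A1 and A3, and let $\sigma$ be continuous and not affine. Uniformly in $d\ge1$,*

$$\sup_{0\le q<1}\Lambda_d(q)\asymp\Lambda_d(0)\asymp\begin{cases}1,&\chi<1,\\ d,&\chi=1,\\ \gamma^{-d},&\chi>1,\end{cases}$$

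*and for all $q\in[0,1)$,*

$$(1-q)\kappa_d'(q)\ge c\min\{\kappa_d'(0),\,\chi^d(1-q)\}.\tag{7}$$

*If instead $\sigma$ has a jump, then $\Lambda_d(0)\asymp\gamma^{-d}$ and $\sup_q\Lambda_d(q)\le C^d$.*

**Corollary 1.** *Assume A1–A3, with $\sigma$ continuous and not affine. Let $\tau\ge n_0$, and suppose that $\sum_i\sqrt{\tau\Lambda_i(0)/n_i}\le c$ and $\tau\|\epsilon\|^2\le c\,n_d\kappa_d'(0)$. Then for each $k$, with probability at least $1-kde^{-\tau}$,*

$$\|x^k-x^*\|\le3(2/3)^k+C\chi^{-d/2}\sqrt{\tau/n_d}\,\|\epsilon\|.$$

In compressive sensing we observe $m$ independent copies of $(a,y)$, where

$$y=\langle a,\mathcal G(x^*)\rangle+\nu g,\qquad a\sim\mathcal N(0,I_{n_d}),$$

and $g$ is an independent standard normal variable. Define

$$\Gamma(q)=\frac{1+\nu^2-\kappa_d(q)}{(1-q)\kappa_d'(q)}.$$

Our lower bound is in the statistical query (SQ) model of [22]. The algorithm knows the network and has unlimited computing power. It accesses the measurements by submitting functions $\Phi(a,y)\in[0,1]$. If $\bar\Phi=\mathbb E\Phi$, the oracle $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{\bar\Phi(1-\bar\Phi)/m}\}$ of $\bar\Phi$. This is the accuracy that $m$ samples provide.

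**Theorem 3** (Measurement complexity). *Assume A1–A3.*

*(a) Let $\delta,\tau,K$ be as in Theorem 1. Suppose that for all $q\in[0,1-\delta^2]$, the sum over $i$ in (5) is at most $c$ and*

$$m\ge C\tau\,\Gamma(q).$$

*Run (4) with the measurement matrix as an extra layer, having identity activation and no bias. Then (6) holds with probability at least $1-K(d+2)e^{-\tau}$.*

*(b) Let $q\in[0,1)$, $n_0\ge C$, $Q\ge2$ and $\max\{m,Q,1/\nu\}\le e^{cn_0}$. Suppose that $n_ip_i(q)\ge Cd^2m^2n_0$ for $1\le i\le d$, and that*

$$m\le c\,n_0\Gamma(q)/\log Q.$$

*With probability at least $1-2de^{-n_0/2}$, the network has the following property. For every algorithm that makes $Q$ queries and outputs $(\hat x,\hat y)$, there are a unit vector $x^*$ and a valid $\mathrm{VSTAT}(m)$ oracle such that, with probability at least $0.9$,*

$$\|\hat x-x^*\|>\tfrac12\sqrt{1-q}\quad\text{and}\quad\|\hat y-\mathcal G(x^*)\|>\tfrac12\sqrt{1-\kappa_d(q)}.$$

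Take $\tau=n_0$ in (a), and in (b) take the $q$ that maximizes $\Gamma$ on $[0,1-\delta^2]$. The bounds then agree up to a factor $C\log Q$ in $m$ and a constant factor in the accuracy. The upper bound can also be achieved within the SQ model (Appendix E).

For sign networks we have a lower bound against all estimators.

**Theorem 4** (Sign networks). *Assume A2 with $\sigma=\operatorname{sign}$, $\beta=0$ and $\epsilon=0$.*

*(a) Theorem 1 applies with $\delta=\max_{1\le i\le d}\big(Ci^32^i\tau/n_i\big)^{2^{i-1}}$, provided $\delta<1$.*

*(b) Suppose $n_i\ge2^in_0$ for all $i$. For every estimator $\hat x$ based on $y$ and the weights, there is a unit vector $x^*$ such that, with probability at least $1/2$,*

$$\|\hat x-x^*\|\ge\max_{1\le i\le d}\big(c\,2^in_0/n_i\big)^{2^{i-1}}.$$

**Remark 1** (The linear step is the bottleneck). For continuous, non-affine $\sigma$, Theorem 2 gives

$$\max_{0\le q\le1-\delta^2}\Gamma(q)\asymp\Gamma(0)+\frac{\nu^2}{\chi^d\delta^2}.$$

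The lower estimate uses the two endpoints and $\kappa_d'\le\chi^d$. So once the first, PLUGIn-type step succeeds, the only further cost is that of averaging out noise near $x^*$. For fixed $\nu,\delta>0$, this quantity is polynomial in $d$ exactly when $\chi=1$. Ordered networks shrink the signal exponentially, while chaotic networks move it out of the linear component.

**Remark 2** (Examples). Take $\beta=0$. ReLU has $\chi=1$. Every non-affine activation with $\mathbb E\sigma(g)=0$ is chaotic, with $q_*=0$ and $\gamma=(\mathbb E\,g\sigma(g))^2$. In particular, subtracting the mean from ReLU changes $\Lambda_d(0)$ from order $d$ to $(2-2/\pi)^d$. The sign function has $\Lambda_d(0)=(\pi/2)^d$.

**Remark 3** (An exponential gap). Let $\sigma$ be continuous and chaotic, and let the hidden layers have a common width as in Theorem 3(b). With high probability, each layer multiplies distances from the trajectory of $x^*$ by at most $C$. As in [3], least squares over a net of size $(C^d/\delta)^{n_0}$ then recovers $\mathcal G(x^*)$ to accuracy $O(\delta+\nu)$ from $O(n_0(d+\log(1/\delta)))$ measurements. By contrast, SQ algorithms need $cn_0\gamma^{-d}/\log Q$ measurements to reach the constant accuracy $\frac12\sqrt{1-q_*}$.

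**Remark 4** (Comparison to one-bit sensing). For $d=1$, Theorem 4 gives the familiar rate $n_0/n_1$, which binary iterative hard thresholding attains up to logarithms [23, 24]. Depth changes the exponent. If the earlier layers are wide enough, $n_d$ output bits locate $x^*$ to within order $(n_0/n_d)^{2^{d-1}}$, and they can be decoded efficiently.

## 3 Proof Outline

We measure inner products relative to the current scale, using

$$T_q(u,u')=\frac{\langle u,u'\rangle-q}{1-q},\qquad f_q(t)=\frac{\kappa(q+(1-q)t)-\kappa(q)}{1-\kappa(q)}.$$

If $\|\mu\|^2=q$ and $h,\bar h$ are unit vectors, then

$$\|h-\mu\|^2=(1-q)\big(1-2T_q(\mu,h)\big),\qquad\|h-\bar h\|^2=2(1-q)\big(1-T_q(h,\bar h)\big).\tag{8}$$

In particular, $T_q(\mu,h)\le1/2$.

**The Special Case**

Consider a single layer. It receives the smoothed vector $\mu$, the true vector $h$ and a test direction $v\perp\mu$. The next lemma controls its outputs. The error in part (c) is proportional to the scale $\sqrt{1-\kappa(q)}$, which is what allows the annealing to continue to small scales.

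**Lemma 1.** *Let $(A,b)$ be a layer with $n$ neurons, distributed as in A2. Fix $\mu$ with $\|\mu\|^2=q<1$, a vector $v\perp\mu$, and unit vectors $h,\bar h$ with $T_q(\mu,h),T_q(\mu,\bar h)\ge-1/2$. Let $q^+=\kappa(q)$. Define $h^+,\bar h^+$ by (2), define $\mu^+$ and $D$ by (3), and let $v^+$ be the projection of $DAv$ onto $(\mu^+)^\perp$.*

*Let $\tau\ge1$ and suppose $\eta:=\sqrt{\tau/(np(q))}\le c$. With probability at least $1-e^{-\tau}$, we have $\|\mu^+\|^2=q^+$, $\|h^+\|=\|\bar h^+\|=1$, and:*

*(a) $|T_{q^+}(\mu^+,h^+)-f_q(T_q(\mu,h))|\le C\eta$, and likewise for the pairs $(\mu,\bar h)$ and $(h,\bar h)$;*

*(b) $\|v^+\|^2\le(1+C\eta)\kappa'(q)\|v\|^2$;*

*(c) the number $\ell=\sqrt n/\|\sigma(Ah+b)\|$ satisfies $|\ell-1|\le C\eta$, and*

$$\big|\langle v^+,h^+\rangle-\ell\,\kappa'(\langle\mu,h\rangle)\langle v,h\rangle\big|\le C\eta\sqrt{(1-q^+)\kappa'(q)}\,\|v\|.$$

**The General Case**

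Over $i$ layers, the signal $\langle v,h\rangle$ is multiplied by roughly $\kappa_i'(q)$ and the length of $v$ by roughly $\sqrt{\kappa_i'(q)}$. Layer $i$ therefore contributes a relative error of order $\eta_i\sqrt{\Lambda_i(q)}$. These are the summands in (5).

Two difficulties remain. First, the gain in (c) is evaluated at a random overlap, and losing a constant factor in each layer would destroy the sharp dependence on depth. We use the fact that $f_q$ is a probability generating function: a layer whose gain is sensitive to an error in the overlap also contracts that error. The total loss then telescopes.

Second, $x^k$ depends on the weights, and $\mathcal G$ may be discontinuous. Rounding handles this, as in description-length arguments for adaptive data analysis [25]. Only $C^{n_0}$ possible values of $x^k$ lie within distance $r_k$ of $x^*$, so a union bound suffices.

**The Lower Bounds**

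For Theorem 3(b), we draw $x^*$ from a sphere of radius $\sqrt{1-q}$. Lemma 1(a) shows that two candidates with relative overlap $u$ have likelihood ratios with covariance about $u/\Gamma(q)$. Averaged over pairs from a set of measure about $1/Q$, this is $O(\log Q/(n_0\Gamma(q)))$, which is too small for a query to detect. Theorem 4(b) follows from Fano's inequality and an entropy bound for each layer.

## 4 Final Remarks

**The role of normalization**

For sign networks, $\mathsf N$ only divides by $\sqrt{n_i}$. For positively homogeneous activations without biases, as in [1], it only rescales the output, and (4) is invariant under positive rescaling of $y$. For other activations it is a modelling assumption. Removing it would require control of the lengths of the hidden vectors.

**Limitations**

The weights are Gaussian, the guarantees concern a fixed $x^*$, and we report no experiments with trained models. The sum in (5) may lose polynomial factors of $d$ in the hidden widths. Theorem 3(b) applies to SQ algorithms and does not exclude every polynomial-time algorithm. It also needs some noise, which may be exponentially small, and hidden widths polynomially larger than $m$. Some width condition is necessary, since $\mathcal G(x^*)$ can be found by linear regression when $m\gg n_d$.

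# Appendices

## A Some Results on the Correlation Map

Expand $\sigma(\cdot+b)$ in Hermite polynomials and average over $b$. This shows that $\kappa$ is a power series on $[-1,1]$ with non-negative coefficients summing to one [19]. In particular, it is increasing and convex on $[0,1]$.

**Lemma 2.** *Let $a$ be a standard Gaussian vector. For $\|\mu\|\le1$ put $S(\mu)=\sigma_{\|\mu\|^2}(\langle a,\mu\rangle+b)$, where $\sigma_1=\sigma$. Then*

$$\mathbb E\,S(\mu)S(\mu')=\kappa(\langle\mu,\mu'\rangle).$$

*If $q=\|\mu\|^2<1$, $v\perp\mu$ and $W=\sigma_q'(\langle a,\mu\rangle+b)\langle a,v\rangle$, then*

$$\mathbb E\,WS(\mu')=\kappa'(\langle\mu,\mu'\rangle)\langle v,\mu'\rangle,\qquad\mathbb EW^2=\kappa'(q)\|v\|^2 .$$

*Proof.* Add independent Gaussians of variances $1-\|\mu\|^2$ and $1-\|\mu'\|^2$ to $\langle a,\mu\rangle$ and $\langle a,\mu'\rangle$. The results are standard normal with correlation $\langle\mu,\mu'\rangle$, which proves the first identity.

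Since $v\perp\mu$, the derivative of $S$ at $\mu$ in direction $v$ is $W$. Differentiate the first identity in $\mu$, and then in $\mu'$ at $\mu'=\mu$. Differentiation under the expectation is valid because the first derivatives of $(q,t)\mapsto\sigma_q(t)$ are bounded when $q$ stays away from $1$. ∎

**Lemma 3.** *Let $\phi$ be the sum of a Lipschitz function and a step function with finitely many jumps, and suppose $\phi$ is not almost everywhere constant. For $q\in[0,1]$ put $V_\phi(q)=\frac12\mathbb E(\phi(g+b)-\phi(g'+b))^2$, where $g,g'$ have correlation $q$. Then $V_\phi(q)\asymp1-q$ if $\phi$ has no jump, and $V_\phi(q)\asymp\sqrt{1-q}$ otherwise. The constants depend on $\phi$ and $\beta$.*

*Proof.* The Hermite expansion shows that $V_\phi$ is concave, so $V_\phi(q)\ge(1-q)V_\phi(0)$, and $V_\phi(0)>0$. The Lipschitz part of $\phi$ contributes $O(1-q)$. This settles the case without jumps.

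The half-sum and half-difference of $g+b$ and $g'+b$ are independent Gaussians, with variances of order $1$ and $1-q$. Hence a given jump point separates the two values with probability $O(\sqrt{1-q})$, which gives the upper bound. With probability at least $c\sqrt{1-q}$, it separates them and both lie within $\sqrt{1-q}$ of it. For small $1-q$, the values of $\phi$ then differ by at least $c$. For the remaining $q$, use the bound from concavity. ∎

**Lemma 4.** *Uniformly in $q\in[0,1)$,*

$$1-\kappa(q)\asymp\frac{1-q}{p(q)},\qquad\kappa'(q)\asymp\frac1{p(q)},\qquad\|\sigma_q'\|_\infty\le\frac C{p(q)},\qquad c\le\lambda(q)\le1 .$$

*Proof.* The first estimate is Lemma 3, since $1-\kappa=V_\sigma$. Convexity gives $\lambda\le1$, and hence $\kappa'\le C/p$. The bound $\kappa'(q)\ge\kappa'(0)$ gives the reverse inequality, unless $\sigma$ has a jump and $u=1-q$ is small. In that case, for a large constant $L$ and $u\le1/L$, convexity gives

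$$\kappa'(q)\ge\frac{\kappa(1-u)-\kappa(1-Lu)}{Lu}\ge\frac{c\sqrt{Lu}-C\sqrt u}{Lu}\ge\frac{c'}{\sqrt u}.$$

It follows that $\lambda\ge c$. Finally, smoothing preserves Lipschitz constants and turns each jump into a slope of size $O(u^{-1/2})$. ∎

Given $q$, write $f_i=f_{q_{i-1}}$, $\lambda_i=\lambda(q_{i-1})$ and

$$F(t)=f_d\circ\cdots\circ f_1(t)=\frac{\kappa_d(q+(1-q)t)-q_d}{1-q_d}.$$

**Lemma 5.**

*(a) The functions $f_i$ and $F$ are power series on $[-1,1]$ with no constant term and with non-negative coefficients summing to one. Their linear coefficients are $\lambda_i$ and $1/\Lambda_d(q)$. For $|t|\le1/2$, we have $|f_i(t)|\le|t|$ and $|f_i'(t)|\le1$.*

*(b) If $|t|\le1/2$ and $e=\max(-t,0)$, then*

$$f_i(t)\ge-e+\tfrac34(1-\lambda_i)e,\qquad f_i'(t)\ge\lambda_i-2(1-\lambda_i)e.$$

*(c) If $0\le t<1$, then $t\le\Lambda_d(q)F(t)\le t\exp(C/(1-t))$.*

*Proof.* For (a), expand the powers of $q+(1-q)t$, and note that $j2^{1-j}\le1$ for $j\ge1$. Part (b) is immediate for $t\ge0$. For $t<0$, use $t^j\ge-e/4$ and $j|t|^{j-1}\le2e$ for $j\ge2$.

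The lower bound in (c) follows from (a). For the upper bound, let $t_0=t$ and $t_i=f_i(t_{i-1})$. Then $t_i\le\lambda_it_{i-1}+(1-\lambda_i)t_{i-1}^2$. Since $\lambda_i\ge c$, this gives

$$t_{i-1}-t_i\ge(1-t)(1-\lambda_i)t_{i-1},\qquad t_i\le\lambda_it_{i-1}\exp\big(C(1-\lambda_i)t_{i-1}\big).$$

Summing the first inequality gives $\sum_i(1-\lambda_i)t_{i-1}\le1/(1-t)$. Now multiply the second inequality over $i$. ∎

## B Preliminaries and Proof for Lemma 1

**Preliminaries**

Let $p=p(q)$. We say that a random variable $Z$ *has scale $s$* if

$$\mathbb E|Z|^{2j}\le j!\,C^js^{2j}p^{1-j}\quad\text{for all integers }j\ge1.$$

A variable with sub-Gaussian norm $O(s)$ has scale $s$, and so does the sum of two variables of scale $s$.

Suppose $Z,Z'$ have scales $s,s'$. Cauchy–Schwarz gives $\mathbb E|ZZ'|^j\le j!C^j(ss')^jp^{1-j}$. Bernstein's inequality [26, Theorem 2.10] states that if $\mathbb E|U|^j\le\frac{j!}2VL^{j-2}$ for all $j\ge2$, then the average of $n$ independent copies of $U$ is within $\sqrt{2Vt/n}+Lt/n$ of $\mathbb EU$ with probability at least $1-2e^{-t}$. Hence, for $\eta\le1$,

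$$\Big|\frac1n\sum_{l=1}^nZ_lZ_l'-\mathbb EZZ'\Big|\le C\eta\,ss'\tag{9}$$

with probability at least $1-e^{-\tau}/10$.

**Proof for Lemma 1**

In the notation of Lemma 2, let

$$M=S(\mu),\qquad R=S(h)-M,\qquad\bar R=S(\bar h)-M,\qquad s=\sqrt{1-q^+},\qquad s_v=\sqrt{\kappa'(q)}\,\|v\|.$$

Lemmas 2 and 5(a) give

$$\mathbb EM^2=q^+,\qquad\mathbb ER^2=s^2\big(1-2f_q(T_q(\mu,h))\big)\le2s^2,\qquad\mathbb E(R-\bar R)^2=2s^2\big(1-f_q(T_q(h,\bar h))\big),\tag{10}$$

$$\mathbb EW^2=s_v^2,\qquad\mathbb EWM=0,\qquad\mathbb EWR=\kappa'(\langle\mu,h\rangle)\langle v,h\rangle.$$

*Step 1: scales.* Write $X=\langle a,\mu\rangle$.

The variable $M$ has scale $\sqrt{q^+}$. If $\kappa(0)>0$ or $q\ge1/2$, then $q^+\ge c$, and it suffices that $|M|\le C(1+|X|+|b|)$. Otherwise $\mathbb E[M\mid b]=\sigma_0(b)=0$ almost surely, and $\sigma_q$ is $C$-Lipschitz. Then $|M|\le C(|X|+\sqrt q)$, while $q^+\ge\kappa'(0)q$.

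The variable $W$ has scale $s_v$. Its two factors are independent, the second is Gaussian, and Lemma 4 gives

$$\mathbb E|\sigma_q'(X+b)|^{2j}\le\|\sigma_q'\|_\infty^{2j-2}\kappa'(q)\le C^j\kappa'(q)^jp^{1-j}.$$

The variables $R$ and $\bar R$ have scale $s$. The Lipschitz part of $\sigma$ contributes at most $C(|\langle a,h-\mu\rangle|+\sqrt{1-q})$ to $|R|$. By (8) and Lemma 4, this has sub-Gaussian norm $O(s)$. If there are jumps, their contribution is bounded, and by (10) it has second moment $O(s^2)$. Its $2j$-th moment is therefore at most $C^js^2$. This suffices, because $s^2\asymp p$ in that case.

*Step 2: overlaps.* Let $\mathbf M,\mathbf R,\bar{\mathbf R},\mathbf W\in\mathbb R^n$ list these variables over the neurons, divided by $\sqrt n$. With probability at least $1-e^{-\tau}$, (9) holds for all ten of their inner products. We work on this event.

If $q^+=0$, then $\mathbf M=\mu^+=0$, and we set $\Delta=0$. Otherwise write $\|\mathbf M\|^2=q^+(1+\Delta)$, where $|\Delta|\le C\eta$. Since $\mathbb E(M+R)^2=1$,

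$$\ell^{-2}=\|\mathbf M+\mathbf R\|^2=1+q^+\Delta+O(\eta s)=1+\Delta+O(\eta s).$$

This proves the claims about norms and about $\ell$. It also shows that the normalizing factors in $h^+=\ell(\mathbf M+\mathbf R)$ and $\mu^+=(1+\Delta)^{-1/2}\mathbf M$ differ by only $O(\eta s)$. As $\|\mathbf R\|\le2s$, we obtain

$$\|h^+-\mu^+-\mathbf R\|\le C\eta s,$$

and likewise for $\bar h$. Therefore

$$\|h^+-\mu^+\|^2=\mathbb ER^2+O(\eta s^2),\qquad\|h^+-\bar h^+\|^2=\mathbb E(R-\bar R)^2+O(\eta s^2).$$

Comparing (8) with (10) proves (a).

*Step 3: the test direction.* The vector $v^+$ is the projection of $\mathbf W$ onto $\mathbf M^\perp$, which gives (b). Since $\mathbb EWM=0$, (9) gives $\|v^+-\mathbf W\|\le C\eta s_v$. Hence

$$\langle v^+,h^+\rangle=\ell\langle v^+,\mathbf R\rangle=\ell\langle\mathbf W,\mathbf R\rangle+O(\eta ss_v)=\ell\,\mathbb EWR+O(\eta ss_v).$$

This is (c). ∎

## C Proof for Theorem 1

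*Proof of Theorem 1.* Let $\mathcal X_0=\{0\}$. For $k\ge1$, let $\mathcal X_k$ be the set of values of $\mathsf R_k$ within distance $r_k$ of $x^*$. Each such value is the normalization of a grid point within $2r_k$ of $x^*$. Comparing volumes gives

$$|\mathcal X_k|\le(60\sqrt{2\pi e})^{n_0}\le250^{n_0}.$$

For $x\in\mathcal X_k$, put $q=1-r_k^2$ and $\mu_0=\sqrt q\,x$. Then $\|\mu_0\|^2=q$ and $\langle\mu_0,x^*\rangle\ge q$. This is trivial for $k=0$, and otherwise follows from $\langle x,x^*\rangle\ge1-r_k^2/2\ge\sqrt q$.

The sets $\mathcal X_k$ are deterministic, and $r_k>\delta$ for $k<K$. So, with probability at least $1-Kde^{-\tau}$, Lemma 6 below applies to all $x\in\mathcal X_k$ and all $k<K$. On this event we show by induction that $x^k\in\mathcal X_k$ for $k\le K$. We only use the bound $\|\zeta\|\le r_k/25$.

For $z\neq0$ we have $\|\mathsf R_k(z)-\mathsf N(z)\|\le r_k/20$. The first iterate is $x^1=\mathsf R_1(x^*+\zeta)$, so $\|x^1-x^*\|\le2/25+1/30<r_1$.

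For $1\le k<K$, write $r=r_k$, $w=x^*-x^k$ and $u=\mathsf N(P_0x^*+\zeta)$. Then $u\perp x^k$ and $P_0x^*=P_0w$. Since $\|w\|\le r\le2/3$,

$$\langle u,w\rangle\ge\|P_0w\|-2\|\zeta\|=\|w\|\sqrt{1-\|w\|^2/4}-2\|\zeta\|\ge\|w\|-0.14r.$$

It follows that

$$\|x^k+\tfrac r2u-x^*\|^2\le\tfrac14r^2+\|w\|(\|w\|-r)+0.14r^2\le0.39r^2 .$$

The vector $x^k+\frac r2u$ has norm at least one. Normalizing it is thus a projection onto the unit ball, which cannot increase its distance to any unit vector. Hence $\|x^{k+1}-x^*\|\le(\sqrt{0.39}+1/30)r<r_{k+1}$.

For $k\ge K$, the same projection argument gives $\|x^{k+1}-x^k\|\le(1/2+1/30)r_k$. Summing, $\|x^k-x^*\|\le2.6\,r_K\le3\delta$. ∎

**Lemma 6.** *Fix $\mu_0$ such that (5) holds at $q=\|\mu_0\|^2<1$ and $\langle\mu_0,x^*\rangle\ge q$. Write $B=B(\mu_0)$. With probability at least $1-d\,250^{-n_0}e^{-\tau}$, for every $\rho\ge1/2$,*

$$B^\intercal(\rho\,\mathcal G(x^*)+\epsilon)=\rho\,\Omega\,\kappa_d'(q)\,(P_0x^*+\zeta),\qquad\text{where }\Omega\ge\tfrac12\text{ and }\|\zeta\|\le\tfrac1{50}\sqrt{1-q}.$$

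*On the same event, $\|\mathcal G(x^*)\|=1$, $\|B\|^2\le8\kappa_d'(q)$ and $\|\mathcal G(x^*)-\mu_d\|^2\le2(1-q_d)$.*

*Proof.* Fix a unit vector $v_0\perp\mu_0$, and define

$$v_i=P_iD_iA_iv_{i-1},\quad h_i=\mathcal G_i(x^*),\quad t_i=T_{q_i}(\mu_i,h_i),\quad e_i=\max(-t_i,0),\quad\eta_i=\sqrt{\frac{10\tau}{n_ip_i(q)}}.$$

Then $e_0=0$. Since $\Lambda_i\ge1$, condition (5) gives $\sum_i\eta_i\le4c_0$. Apply Lemma 1 with parameter $10\tau$ to each layer in turn, conditionally on the earlier layers. As long as $e_{i-1}\le1/2$, Lemmas 1(a) and 5(b) give

$$e_i\le e_{i-1}-\tfrac34(1-\lambda_i)e_{i-1}+C\eta_i.$$

For small $c_0$, the induction therefore continues through all layers, except with probability $de^{-10\tau}$. Summing these inequalities, and using Lemma 1(b), we get

$$\max_ie_i\le Cc_0,\qquad\sum_i(1-\lambda_i)e_{i-1}\le Cc_0,\qquad\|v_i\|^2\le2\kappa_i'(q).\tag{11}$$

Let $\ell_i$ be the number $\ell$ for layer $i$. The relative gain of that layer is

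$$\omega_i=\ell_i\frac{\kappa'(\langle\mu_{i-1},h_{i-1}\rangle)}{\kappa'(q_{i-1})}=\ell_i\frac{f_i'(t_{i-1})}{\lambda_i}\ge1-C\eta_i-C(1-\lambda_i)e_{i-1},$$

by Lemmas 4 and 5(b). By (11), every product $\Omega_i=\omega_1\cdots\omega_i$ is at least $1/2$. These products do not depend on $v_0$.

Put $Z_i=\langle v_i,h_i\rangle/\kappa_i'(q)$. Lemma 1(c) gives

$$|Z_i-\omega_iZ_{i-1}|\le C\eta_i\sqrt{\frac{1-q_i}{\kappa_i'(q)}}=C\eta_i\sqrt{(1-q)\Lambda_i(q)}.$$

Divide by $\Omega_i$, sum over $i$ and use (5). Since $v_d=Bv_0$,

$$\Big|\frac{\langle Bv_0,\mathcal G(x^*)\rangle}{\Omega_d\kappa_d'(q)}-\langle v_0,x^*\rangle\Big|\le Cc_0\sqrt{1-q}.\tag{12}$$

For the noise, condition on the first $d-1$ layers, on $b_d$ and on $A_d\mu_{d-1}$. This determines $D_d$ and $P_d$. Because $v_{d-1}\perp\mu_{d-1}$, the vector $A_dv_{d-1}$ is still $\mathcal N(0,\|v_{d-1}\|^2I)$. So $\langle Bv_0,\epsilon\rangle$ is a centred Gaussian. By Lemma 4 and the bound on $\|v_{d-1}\|$, its variance is

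$$\|D_dP_d\epsilon\|^2\|v_{d-1}\|^2\le\frac{C\kappa_d'(q)\|\epsilon\|^2}{n_dp_d(q)}.$$

By (5), except with probability $2e^{-10\tau}$,

$$|\langle Bv_0,\epsilon\rangle|\le Cc_0\,\kappa_d'(q)\sqrt{1-q}.\tag{13}$$

Take a union bound over a $\frac12$-net of the unit sphere of $\mu_0^\perp$ with at most $5^{n_0}$ points. The failure probability is at most $3d\,5^{n_0}e^{-10\tau}\le d\,250^{-n_0}e^{-\tau}$. Set $\Omega=\Omega_d$. Then $\zeta\in\mu_0^\perp$, and (12) and (13) give $\|\zeta\|\le Cc_0\sqrt{1-q}$, which suffices for small $c_0$. The remaining claims follow from Lemma 1, (11) and (8). ∎

## D Proof for Theorem 2 and Corollary 1

One can regard $\kappa$ as the offspring generating function of a branching process [20]. Then $1/\Lambda_d(0)$ is the probability that generation $d$ has exactly one member, given that it is non-empty, and the three regimes are the classical ones [21]. We give a direct proof, because we need uniformity in $q$.

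*Proof of Theorem 2.* Write $u=1-q$ and $u_i=1-q_i$. Suppose $\sigma$ is continuous and not affine. Lemma 2 gives $\kappa'(q)=\mathbb E\sigma'(g+b)\sigma'(g'+b)$. Applying Lemma 3 to $\sigma'$, and using $\kappa'\ge\kappa'(0)$, we find $\alpha\in\{1/2,1\}$ such that

$$\chi-\kappa'(q)=V_{\sigma'}(q)\asymp u^\alpha,\qquad\kappa'(q)\ge\chi e^{-C\sqrt u}.\tag{14}$$

*The case $\chi\le1$.* Define

$$w(q)=\frac{\kappa(q)-q}{1-q}=\frac1{1-q}\int_q^1(1-\kappa'(s))\,ds.$$

Then $0<w(q)\le\kappa(0)<1$ and $F(w(q))=w(q_d)$. Lemma 5(c) gives

$$\Lambda_d(q)\asymp w(q)/w(q_d).$$

If $\chi<1$, then $w\ge1-\chi$, so $\Lambda_d(q)\asymp1$. Also $u_i\le\chi^i$, so (14) gives $\kappa_d'(q)\ge c\chi^d$. This proves (7).

If $\chi=1$, then $w(q)\asymp u^\alpha$. From $u_{i+1}=u_i(1-w(q_i))$ we get $u_{i+1}^{-\alpha}-u_i^{-\alpha}\asymp1$. Hence $u_d^{-\alpha}\asymp u^{-\alpha}+d$, and

$$\Lambda_d(q)\asymp1+du^\alpha,\qquad u\,\kappa_d'(q)=\frac{u_d}{\Lambda_d(q)}\asymp u\,(1+du^\alpha)^{-1-1/\alpha}.$$

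The last expression is at least $cu$ if $du^\alpha\le1$. Otherwise it is at least $cd^{-1-1/\alpha}\asymp\kappa_d'(0)$. This proves (7).

*The case $1<\chi\le\infty$.* Now $\kappa$ is strictly convex and $\lambda(q_*)=\gamma$. Let $\bar q=(1+q_*)/2$. The interval $[0,\bar q]$ is invariant under $\kappa$, and on it $|\kappa(q)-q_*|\le(1-c)|q-q_*|$. Since $\log\lambda$ is Lipschitz on this interval, $\Lambda_d(q)\asymp\gamma^{-d}$ for $q\le\bar q$. Together with $\lambda\ge c$, this proves the claims for activations with a jump.

Now let $\sigma$ be continuous. While $q_i>\bar q$, convexity gives $u_{i+1}\ge(1+c)u_i$. So the sum of $\sqrt{u_i}$ over these steps is bounded. By (14), the product of $\kappa'(q_i)/\chi$ over these steps is at least $c$. Since $\lambda\ge\kappa'/\chi$, we get $\Lambda_d(q)\le C\gamma^{-d}$ for every $q$.

If $q_0,\dots,q_{d-1}$ all exceed $\bar q$, the same product bound gives $\kappa_d'(q)\ge c\chi^d$. Otherwise $u_d\ge1-\bar q$, and $u\kappa_d'(q)=u_d/\Lambda_d(q)\ge c/\Lambda_d(0)\ge c\kappa_d'(0)$. This proves (7). ∎

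*Proof of Corollary 1.* Take $\delta=\max\{(2/3)^k,\,C\chi^{-d/2}\sqrt{\tau/n_d}\,\|\epsilon\|\}$. The claim is trivial if $\delta\ge1$. Otherwise Theorem 2 implies (5), and Theorem 1 applies with $K\le k$. ∎

## E Proof for Theorem 3

*Proof of (a).* The identity activation without bias satisfies A1 and A3, with $\kappa(q)=q$ and $p=1$. Appendix C treats one layer at a time, so Theorem 1 remains valid when we append such a layer with the measurement matrix $A\in\mathbb R^{m\times n_d}$. The correlation map of the extended network is still $\kappa_d$.

The vector of measurements, divided by $\sqrt m$, equals $\rho\,\mathsf N(A\mathcal G(x^*))+\epsilon$, where $\rho=\|A\mathcal G(x^*)\|/\sqrt m$ and $\epsilon$ is independent of all weights. Except with probability $2e^{-cm}\le e^{-\tau}$, we have $\rho\ge\frac12\|\mathcal G(x^*)\|$ and $\|\epsilon\|\le2\nu$. The new layer and the noise together contribute at most $3\sqrt{\tau\Gamma(q)/m}$ to (5). Apply Theorem 1 conditionally on $\epsilon$. ∎

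*Proof of (b).* We use the standard reference-distribution method for SQ lower bounds [22]. Let $\mu_0=(\sqrt q,0,\dots,0)$. Let $z$ be uniform among unit vectors with first coordinate zero, and put

$$x(z)=\mu_0+\sqrt{1-q}\,z,\qquad w(z)=\frac{\mathcal G(x(z))-\mu_d}{\sqrt{1-q_d}}.$$

Set $\xi=c_1/m$, where $c_1$ is a small constant fixed in Step 3.

*Step 1: geometry of the range.* Call $z$ *good* if $|\|w(z)\|^2-1|\le\xi$. Call a pair $(z,z')$ *regular* if $u=\langle z,z'\rangle$ satisfies $|u|\le1/4$ and $|\langle w(z),w(z')\rangle-F(u)|\le\xi$.

Initially, $T_q(\mu_0,x(z))=0$ and $T_q(x(z),x(z'))=u$. Apply Lemma 1(a) to each layer with $\tau=n_0$. By Lemma 5(a), the errors accumulate at most additively as long as the overlaps stay in $[-1/2,1/2]$. The width assumption makes their sum at most $\xi/3$. With $h=\mathcal G(x(z))$ and $h'=\mathcal G(x(z'))$, we have

$$\langle w(z),w(z')\rangle=T_{q_d}(h,h')-T_{q_d}(\mu_d,h)-T_{q_d}(\mu_d,h').$$

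Thus each fixed $z$ is good, and each fixed pair with $|u|\le1/4$ is regular, with probability at least $1-de^{-n_0}$.

We use the cap bound $\mathbb P(\langle z,z'\rangle\ge t)\le e^{-(n_0-1)t^2/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2de^{-n_0/2}$ over the network, the points that are not good have measure at most $e^{-n_0/2}$ and the irregular pairs have measure at most $4e^{-n_0/32}$. Fix such a network.

*Step 2: correlations of likelihood ratios.* Let $\theta=(1-q_d)/(1-q_d+\nu^2)$, so that $\Gamma:=\Gamma(q)=\Lambda_d(q)/\theta\ge1$. When $x^*=x(z)$,

$$\tilde y:=\frac{y-\langle a,\mu_d\rangle}{\sqrt{1-q_d+\nu^2}}=\sqrt\theta\,\langle a,w(z)\rangle+\sqrt{1-\theta}\,g.$$

This change of variables does not depend on $z$, so we may view queries as functions of $(a,\tilde y)$. Let $\mathbb P_z$ be the law of this pair.

Write $\varphi_s$ for the $\mathcal N(0,s)$ density. Under the reference law $\mathbb P_0$, let $a$ be standard Gaussian, and let $\tilde y$ be independent of it with density $\phi=(1-\xi)\varphi_1+\xi\varphi_4$. Integrating out $a$ gives

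$$\mathcal K(z,z'):=\int\frac{d\mathbb P_z}{d\mathbb P_0}\frac{d\mathbb P_{z'}}{d\mathbb P_0}\,d\mathbb P_0=\int_{\mathbb R}\frac{\psi(t,t)}{\phi(t)}\,dt.$$

Here $\psi$ is the centred Gaussian density on $\mathbb R^2$ with covariance entries

$$\Sigma_{11}=\theta\|w(z)\|^2+1-\theta,\qquad\Sigma_{22}=\theta\|w(z')\|^2+1-\theta,\qquad\Sigma_{12}=\theta\langle w(z),w(z')\rangle.$$

Let $z,z'$ be good, so that $|\Sigma_{jj}-1|\le\xi$. The conditional variance of the second coordinate given the first is at least $1-\theta$. Therefore $\psi(t,t)\le\varphi_{\Sigma_{11}}(t)/\sqrt{1-\theta}$. Using $\phi\ge\xi\varphi_4$, we get

$$\mathcal K(z,z')\le\frac C{\xi\sqrt{1-\theta}}.\tag{15}$$

If the pair is also regular, then $|\Sigma_{12}|\le1/3$. Using $\phi\ge(1-\xi)\varphi_1$ and evaluating the Gaussian integral,

$$\mathcal K(z,z')\le\frac{\big((1-\Sigma_{12})^2-(1-\Sigma_{11})(1-\Sigma_{22})\big)^{-1/2}}{1-\xi}\le1+\Sigma_{12}+2\Sigma_{12}^2+C\xi.$$

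By Lemma 5(a) and (c), $|F(u)-u/\Lambda_d(q)|\le16u^2F(1/4)\le Cu^2/\Lambda_d(q)$. Hence

$$\mathcal K(z,z')\le1+\frac{u+Cu^2}{\Gamma}+C\xi.\tag{16}$$

The right side of (16) is non-negative for all $u\in[-1,1]$.

*Step 3: mixtures over large sets.* Let $\mathcal S$ be a set of good points with measure at least $1/(40Q)$, and let $\mathbb E_{\mathcal S}$ denote averaging over it. For every unit vector $v$ we have $\mathbb E\exp(cn_0\langle z,v\rangle^2)\le2$. Jensen's inequality then gives $\mathbb E_{\mathcal S}\langle z,v\rangle^2\le C\log Q/n_0$. Consequently, for independent $z,z'$ in $\mathcal S$, both $\mathbb Eu=\|\mathbb E_{\mathcal S}z\|^2$ and $\mathbb Eu^2$ are at most $C\log Q/n_0$.

For the mixture $\mathbb P_{\mathcal S}=\mathbb E_{\mathcal S}\mathbb P_z$, (15) and (16) give

$$\int\Big(\frac{d\mathbb P_{\mathcal S}}{d\mathbb P_0}-1\Big)^2d\mathbb P_0\le\frac{C\log Q}{n_0\Gamma}+C\xi+\frac{CQ^2e^{-n_0/32}}{\xi\sqrt{1-\theta}}\le\frac1{4m}.\tag{17}$$

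For the last inequality, first choose $c_1$ so that $C\xi\le1/(12m)$. The first term is at most $1/(12m)$ by the assumption on $m$. So is the third, because $1-\theta\ge\nu^2/(1+\nu^2)$, $\max\{m,Q,1/\nu\}\le e^{cn_0}$ and $n_0\ge C$.

*Step 4: the oracle.* Let $\Phi$ be a query, with mean $\Phi_z$ under $\mathbb P_z$ and mean $\Phi_0$ under $\mathbb P_0$. By (17) and Cauchy–Schwarz, every set $\mathcal S$ as in Step 3 satisfies

$$|\mathbb E_{\mathcal S}\Phi_z-\Phi_0|\le\tfrac12\sqrt{\Phi_0(1-\Phi_0)/m}.$$

Treating the two signs separately, we see that $\Delta:=|\Phi_z-\Phi_0|$ obeys the same bound for all good $z$ outside a set of measure $1/(20Q)$. For these $z$,

$$4m\Delta^2\le\Phi_0(1-\Phi_0)\le\Phi_z(1-\Phi_z)+\Delta.$$

So $\Delta\le\max\{1/m,\sqrt{\Phi_z(1-\Phi_z)/m}\}$, and $\Phi_0$ is a valid answer.

Let the oracle answer $\Phi_0$ whenever this is valid, and $\Phi_z$ otherwise. Fix the algorithm's internal randomness, and consider the run in which every answer is $\Phi_0$. Its queries and output do not depend on $z$. The actual run coincides with it for all $z$ outside a set of measure $1/20+e^{-n_0/2}$.

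It remains to show that a fixed output rarely succeeds. Any two points with $\|\hat x-x(z)\|\le\frac12\sqrt{1-q}$ satisfy $\langle z,z'\rangle\ge1/2$. Such points therefore have measure at most $e^{-(n_0-1)/8}$. Any two good points with $\|\hat y-\mathcal G(x(z))\|\le\frac12\sqrt{1-q_d}$ satisfy $\|w(z)-w(z')\|\le1$. They form an irregular pair, because regular pairs of good points have $\|w(z)-w(z')\|^2\ge3/2-4\xi$. Such points therefore have measure at most $2e^{-n_0/64}$.

For $n_0\ge C$, the total measure is at most $0.1$. Averaging over the internal randomness yields the required $x^*$. ∎

**The upper bound within the SQ model.** Let $B$ be the matrix in (4) for the $d$-layer network, with columns $B_l$. Since $B_l\perp\mu_d$, the variable $Z=(y-\langle a,\mu_d\rangle)\langle a,B_l\rangle$ has mean $(B^\intercal\mathcal G(x^*))_l$. On the event of Lemma 6, its sub-exponential norm is at most $L=C\sqrt{(1+\nu^2-q_d)\kappa_d'(q)}$.

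Query the functions $\min\{1,\max(\pm Z/L-j,0)\}$ for integers $0\le j\le\log m$. Their means are at most $2e^{-j}$, so the answers determine $\mathbb EZ$ to within $CL/\sqrt m$. This gives $B^\intercal\mathcal G(x^*)$ to within

$$CL\sqrt{n_0/m}\le C\kappa_d'(q)\sqrt{1-q}\,\sqrt{n_0\Gamma(q)/m}.$$

If $m\ge Cn_0\Gamma(q)$, this adds at most $\sqrt{1-q}/50$ to $\|\zeta\|$, which the proof of Theorem 1 allows. Thus $O(Kn_0\log m)$ queries suffice.

## F Proof for Theorem 4

*Proof of (a).* Here $\kappa(q)=\frac2\pi\arcsin q$. Writing $q=\cos\vartheta$, we find $1/\lambda(q)=\vartheta\cot(\vartheta/2)\le2$. Hence $\Lambda_i(q)\le2^i$.

Also $1-\kappa(q)=2\vartheta/\pi\ge\sqrt{8(1-q)/\pi^2}$. By induction, $1-\kappa_i(q)\ge\frac8{\pi^2}(1-q)^{2^{-i}}$. So $p_i(q)\ge0.9\,\delta^{2^{1-i}}$ for $q\le1-\delta^2$. With the stated $\delta$, the $i$-th summand in (5) is at most $(0.9\,Ci^3)^{-1/2}$. The sum is at most $c_0$ for large $C$. ∎

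*Proof of (b).* Fix an index $i$, and put

$$N=2^{i-1},\qquad s=\frac{2^in_0}{16n_i},\qquad r=s^N,\qquad r'=(e^{-5}s)^N.$$

It suffices to prove the lower bound $r'$. Take a maximal $2r'$-separated subset of the ball of radius $r/2$ in $\mathbb R^{n_0-1}$. Lift it to the sphere by $w\mapsto(\sqrt{1-\|w\|^2},w)$. This gives $J$ points that are $2r'$-separated and lie within $r$ of $\bar x=(1,0,\dots,0)$, where

$$\log J\ge(n_0-1)(5N-\log4)\ge1.8\,Nn_0.$$

Let $x^*$ be uniform on these points.

Let $\Delta_l^2=\mathbb E\|\mathcal G_l(x^*)-\mathcal G_l(\bar x)\|^2$. A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$, which is at most half their distance. Hence $\Delta_l^2\le2\Delta_{l-1}$, and so $\Delta_{i-1}\le2r^{1/N}=2s$.

For a row $a$ of $A_i$, let $X=\langle a,\mathcal G_{i-1}(\bar x)\rangle$. This is a standard normal variable and a function of the weights. Let $E$ be the indicator that $\langle a,\mathcal G_{i-1}(x^*)\rangle$ and $X$ have different signs. Condition on the two hidden vectors, and let $\vartheta$ be their angle. Polar coordinates give

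$$\mathbb EE=\vartheta/\pi,\qquad\mathbb E(E|X|)=(1-\cos\vartheta)/\sqrt{2\pi}.$$

After removing the conditioning, $\mathbb EE\le s$ and $\mathbb E(E|X|)\le s^2$.

Conditional entropy is at most the logarithmic loss of any predictor. Predicting $E=1$ with probability $\frac12e^{-|X|/s}$ gives

$$H(E\mid X)\le\mathbb E\big[E(\log2+|X|/s)\big]+\mathbb Ee^{-|X|/s}\le3s.$$

Given the weights, $y$ is a function of $\mathcal G_i(x^*)$, which is determined by the $n_i$ indicators. Therefore

$$I(x^*;y\mid A_1,\dots,A_d)\le3n_is=\tfrac38Nn_0.$$

By Fano's inequality, any procedure misidentifies $x^*$ with probability at least

$$1-\frac{\frac38Nn_0+\log2}{1.8\,Nn_0}>\frac12.$$

An estimate with error less than $r'$ would identify $x^*$. So for at least one of the $J$ points, the error is at least $r'$ with probability at least $1/2$. ∎
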